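\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=2.54cm]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{\bf A polylogarithmic budget for divergence decreases\\ in black-box global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many black-box optimization methods move their sampling distribution closer, in Kullback-Leibler divergence, to a truncated copy of itself. Guilmeau, Chouzenoux and Elvira showed that the decrease $\Delta_k$ obtained at iteration $k$ certifies a quantile improvement. We ask how much decrease a whole run can produce when the objective is only known to be measurable. For analytic families with $D$ parameters, under a sufficient-decrease condition, we prove that the iterations spent in a compact set satisfy $\sum_{k<n}\sqrt{\Delta_k}=O(\ln^{2D}n)$, with a constant that does not depend on the objective. The sum can be as large as $(\ln n/\ln\ln n)^{D-1}$, up to a constant. In particular, a run confined to a compact set becomes $\eps$-stationary within $\eps^{-1}$ iterations, up to logarithms, where the usual descent argument gives $\eps^{-2}$. The results cover the cross-entropy method, information-geometric optimization on exponential families, and mixture and Student algorithms. The main tool is a quantitative Sard theorem for ordered families of holomorphic functions.
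\end{abstract}

\medskip\noindent
{\bf MSC2020 Subject Classification.} 90C26, 90C56, 90C60, 62B11, 32U05.

\section{Introduction}

When an objective can only be evaluated, a common strategy is to sample from a parametric proposal, keep the best fraction $q$ of the points, and refit the proposal. The cross-entropy (CE) method \cite{kroese} works in this way, and so does information-geometric optimization (IGO) with truncation weights \cite{ollivier}. These methods use only ranks, so they can be run on any measurable objective.

One line of analysis keeps this generality and studies a single iteration. The $q$-quantile of the objective cannot increase under the IGO maximum likelihood update \cite{akimoto13}. Guilmeau, Chouzenoux and Elvira \cite{gce} traced this property to the decrease $\Delta_k$ of the Kullback-Leibler (KL) divergence between a truncated target and the proposal, and extended it to mixtures and Student distributions. A second line studies whole runs, in more special settings. It includes continuous-time models \cite{akimoto12}, binary search spaces \cite{costa}, asymptotic results for vanishing step sizes \cite{hu}, and, recently, fixed-step Gaussian IGO on convex quadratic objectives \cite{kimura}. The lack of a bridge between improvement and convergence results is pointed out in \cite{gce}.

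We approach it by treating $\{\Delta_k\}$ as a sequence. \emph{For how long can an objective keep producing certified decreases of a given size?} A telescoping argument bounds $\sum_k\Delta_k$ on compact parameter sets, which leaves room for $\eps^{-2}$ decreases of size $\eps^2$. One might expect this to be the answer. It is the worst case for gradient descent \cite{cartis}, and the quantile of a measurable objective need not even be continuous in the parameters. We show that the answer is $\eps^{-1}$, up to logarithms.

We obtain the following results.
\begin{itemize}
\item Under a sufficient-decrease condition, at most $C\eps^{-1}\ln^{2D-1}(1/\eps)$ iterations in a compact set have $\Delta_k>\eps^2$. Over these iterations in the compact set, $\sum_{k<n}\sqrt{\Delta_k}\le C\ln^{2D}n$. Here $D$ is the number of parameters, and $C$ is the same for all measurable objectives (Proposition~\ref{prop:main}).
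\item The exponent $1/2$ is critical. The sum $\sum_k\Delta_k^s$ is bounded uniformly in the objective if $s>1/2$. If $s=1/2$, it is finite for each run, but its partial sums can reach the order $(\ln n/\ln\ln n)^{D-1}$. If $s<1/2$, it can be infinite (Propositions~\ref{prop:endpoint} and~\ref{prop:lower}).
\item The condition holds for IGO on exponential families and for the mixture and Student algorithms of \cite{gce} (Proposition~\ref{prop:algos}). We deduce a finite-sample bound of order $\eps^{-3}$ evaluations, up to logarithms, and a convergence-or-collapse alternative for unconstrained runs.
\end{itemize}

The closest earlier results concern one fixed regular function. Yomdin \cite{yomdin} bounded the size of its set of nearly critical values, and D'Acunto and Kurdyka \cite{dacunto} bounded the length of gradient trajectories of polynomials. The {\L}ojasiewicz inequality gives finite length for descent methods \cite{absil,attouch}, including Gaussian mean shift \cite{yamasaki}, with constants and exponents that depend on the function. In our setting the function being increased changes at every iteration, in a way that an arbitrary objective controls. Our main technical step, Proposition~\ref{prop:sard}, counts nearly critical levels using only the fact that these functions are analytic and ordered. To our knowledge, this step and the resulting objective-free bounds are new.

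Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Problem setting}

We minimize a measurable function $f:\X\to\R$. The proposals are positive densities $p_\theta$ with respect to a measure $m$, indexed by an open convex set $\Omega\subset\R^D$. We write $P_\theta(h)=\int hp_\theta\,dm$. The feasible set $\Theta$ is the intersection of $\Omega$ with a closed convex semialgebraic set. This allows $\Theta=\Omega$, as well as safeguards such as a lower bound on a covariance matrix.

\begin{assumption}\label{ass}
For every compact $K\subset\Omega$, there are $\delta>0$ and a measurable $S:\X\to[0,\infty)$ with $\sup_{\theta\in K}P_\theta(e^{2\delta S})<\infty$ and the following property. For all $\theta\in K$ and $x\in\X$, the map $\theta'\mapsto p_{\theta'}(x)$ extends holomorphically to the complex ball $\|\theta'-\theta\|<\delta$, where
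\begin{equation}\label{eq:ratio}
\left|p_{\theta'}(x)/p_\theta(x)-1\right|\le e^{S(x)\|\theta'-\theta\|}-1 .
\end{equation}
\end{assumption}

This assumption does not involve $f$, and it is in force throughout. It implies that $\sup_{\theta\in K}p_\theta$ is integrable, and that $\theta\mapsto P_\theta(h)$ is analytic for every measurable $h:\X\to[0,1]$. By H\"older's inequality, for every $\beta\in(0,1)$,
\begin{equation}\label{eq:holder}
\|\nabla_\theta P_\theta(h)\|\le P_\theta(Sh)\le C_\beta P_\theta(h)^{\beta},\qquad\theta\in K.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $f$ unless we say so.

Fix $q\in(0,1)$. Let $q_\theta^<(x)$ and $q_\theta^\le(x)$ be the $p_\theta$-probabilities of $\{f<f(x)\}$ and $\{f\le f(x)\}$. As in \cite{ollivier,gce}, the preference $W_\theta(x)$ is the average of $u\mapsto\mathbf 1_{u\le q}$ over $[q_\theta^<(x),q_\theta^\le(x)]$, or its value if this interval is a point. One has $P_\theta(W_\theta)=q$, and the target density is $\pi_\theta=W_\theta p_\theta/q$.

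A \emph{run} is a finite or infinite sequence $\{\theta_k\}$ in $\Theta$. We abbreviate $p_{\theta_k},P_{\theta_k},W_{\theta_k},\pi_{\theta_k}$ to $p_k,P_k,W_k,\pi_k$. The divergence decrease is
\[
\Delta_k=KL(\pi_k,p_k)-KL(\pi_k,p_{k+1})=\E_{\pi_k}[\ln(p_{k+1}/p_k)].
\]
We measure stationarity by the usual projected-gradient gap (see, e.g., \cite{karimi}),
\[
\Gap(\theta)=\sup_{\theta'\in\Theta}\Big(\langle g(\theta),\theta'-\theta\rangle-\tfrac12\|\theta'-\theta\|^2\Big),
\qquad g(\theta)=\E_{\pi_\theta}[\nabla_\theta\ln p_\theta].
\]
We have $0\le\Gap\le\|g\|^2/2$, with $\Gap=\|g\|^2/2$ when $\theta+g(\theta)\in\Theta$. We call $\theta$ \emph{$\eps$-stationary} if $\Gap(\theta)\le\eps^2$, and \emph{stationary} if $\Gap(\theta)=0$. Since $qg(\theta)$ is the gradient of $\theta'\mapsto P_{\theta'}(W_\theta)$ at $\theta$, \eqref{eq:holder} bounds $g$ on compact sets, uniformly in $f$.

\subsection{The algorithms}

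We consider three schemes, and assume that the maximizers below exist.

\paragraph{(E) Exponential families.} Let $p_\theta=\exp(\langle\theta,T\rangle-A(\theta))$ be a minimal family whose natural parameter space $\Omega$ is open. For a fixed $\kappa\ge0$, $\theta_{k+1}$ maximizes over $\Theta$
\[
H_k(\theta)=\E_{\pi_k}[\ln(p_\theta/p_k)]-\kappa\,KL(p_k,p_\theta).
\]
The CE method is the case $\kappa=0$. Varying $\kappa$ gives the IGO maximum likelihood update and the natural gradient update in expectation parameters \cite[Proposition 5]{gce}.

\paragraph{(M) Mixtures.} Let $p_\theta=\sum_{j=1}^J\lambda^{(j)}p_{\vartheta^{(j)}}$, with components in a family as in (E) and weights in the open simplex. With $\rho_k^{(j)}=\lambda_k^{(j)}p_{\vartheta_k^{(j)}}/p_k$, the point $\theta_{k+1}$ maximizes over $\Theta$
\[
H_k(\theta)=\sum_{j=1}^J\E_{\pi_k}\Big[\rho_k^{(j)}\ln\Big(\lambda^{(j)}p_{\vartheta^{(j)}}\big/\big(\lambda_k^{(j)}p_{\vartheta_k^{(j)}}\big)\Big)\Big].
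\]
For $\Theta=\Omega$, this is \cite[Algorithm 3]{gce}.

\paragraph{(S) Student distributions.} Let $p_\theta$ be the Student density on $\R^d$ with fixed degrees of freedom $\nu>0$, location $\mu$ and scale matrix $\Sigma$, and let $\Theta=\Omega$. Set
\[
\gamma_k(x)=\frac{\nu+d}{\nu+(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)}.
\]
Then $\mu_{k+1}$ and $\Sigma_{k+1}$ are the mean and covariance of the density proportional to $\gamma_k\pi_k$. This is \cite[Algorithm 4]{gce}.

\medskip
Assumption~\ref{ass} holds for (E) with $S=\|T\|+C$. It passes to (M), because the ratio in \eqref{eq:ratio} is a convex combination of the ratios of the weighted components. For (S), at complex parameters near a compact set, $\nu+(x-\mu)^\top\Sigma^{-1}(x-\mu)$ has real part at least $c(1+\|x\|^2)$ and parameter gradient at most $C(1+\|x\|^2)$. One can therefore take $S$ constant.

\section{The divergence budget of a run}\label{sec:main}

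Section~\ref{sec:cond} introduces our condition. Section~\ref{sec:sard} proves the counting result for holomorphic functions, which gives the main bound in Section~\ref{sec:bound}. Section~\ref{sec:sharp} treats sharpness, and Section~\ref{sec:algos} returns to the algorithms.

\subsection{A sufficient-decrease condition}\label{sec:cond}

We first record what follows from the sign of $\Delta_k$ alone. The inequality in $(ii)$ comes from \cite[Proposition 1]{gce}.

\begin{lemma}\label{lem:order}
$(i)$ For any $\theta,\theta'$, either $W_\theta\le W_{\theta'}$ or $W_{\theta'}\le W_\theta$.

$(ii)$ If $\Delta_k\ge0$, then $W_{k+1}\le W_k$ almost everywhere and $P_{k+1}(W_k-W_{k+1})\ge q\Delta_k$.

$(iii)$ If all $\Delta_k\ge0$ and $K$ is compact, then $\sum_{k:\,\theta_{k+1}\in K}\Delta_k\le q^{-1}\int\sup_{\theta\in K}p_\theta\,dm$.
\end{lemma}

\begin{proof}
Let $Q$ be the largest $q$-quantile of $f$ under $p_\theta$. Then $W_\theta$ equals $1$ on $\{f<Q\}$, a constant in $[0,1]$ on $\{f=Q\}$, and $0$ on $\{f>Q\}$. Functions of this form are totally ordered, which proves $(i)$. Jensen's inequality gives $P_{k+1}(W_k)=q\E_{\pi_k}[p_{k+1}/p_k]\ge qe^{\Delta_k}$, while $P_{k+1}(W_{k+1})=q$. With $(i)$, this proves $(ii)$. Summing, and using $\sum_k(W_k-W_{k+1})\le1$, proves $(iii)$.
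\end{proof}

No smaller power of $\Delta_k$ is summable in this generality. Indeed, take $p_\theta=\mathcal N(\theta,1)$ and $f(x)=-x$. Any small, positive, summable increments $t_k$ give $\Delta_k=ct_k-t_k^2/2$. Such a run gains much less than a gradient step would, which the next condition rules out.

Let $K\subset\Theta$ be compact and $a>0$, and set $\I=\{k:\theta_k,\theta_{k+1}\in K\}$. We call a run \emph{$(K,a)$-admissible} if $\Delta_k\ge0$ for all $k$ and
\begin{equation}\label{eq:SD}
\Delta_k\ge a\big(\|\theta_{k+1}-\theta_k\|^2+\Gap(\theta_k)\big),\qquad k\in\I.
\end{equation}
This is a divergence version of the conditions of \cite{absil,attouch}. The run may leave $K$ and return any number of times.

\subsection{A quantitative Sard theorem for ordered families}\label{sec:sard}

Let $B_t$ be the open ball of radius $t$ centered at $0$ in $\Cx^D$. For a smooth map $V$, we write $\partial V$ and $\bar\partial V$ for the complex-linear and antilinear parts of its differential.

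For holomorphic maps, the next lemma follows from the Chern-Levine-Nirenberg inequality \cite{cln}; see \cite{buhovsky} for related coarse counts of zeros. We need it for maps that are only approximately holomorphic. The proof uses a potential whose gradient is bounded in its own metric, a device from \cite{donnelly}.

\begin{lemma}\label{lem:area}
Let $V:B_{3/4}\to\Cx^D$ be smooth, with $\|\bar\partial V\|\le b\|V\|$ and $\|V\|\le e^\Lambda$, where $b,\Lambda\ge1$. Then, with $C$ depending only on $D$ and $b$,
\[
\int_{B_{1/2}\cap\{\|V\|\le b\}}\det\big(I+(\partial V)^*\partial V\big)\,d\mathrm{vol}\le C\Lambda^D .
\]
\end{lemma}

\begin{proof}
On the target space, set $\varphi(w)=\ln(1+\|w\|^2)$, $\psi=\Lambda e^{\varphi/\Lambda}$, $\alpha=i\bar\partial\psi$, and
\[
\omega=d\alpha=e^{\varphi/\Lambda}\big(i\partial\bar\partial\varphi+\Lambda^{-1}i\partial\varphi\wedge\bar\partial\varphi\big).
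\]
For $\|w\|\le e^\Lambda$ we have $0\le\varphi\le3\Lambda$. The Hermitian norm defined by $\omega$ at such a point therefore satisfies
\begin{equation}\label{eq:metric}
\frac{\|\xi\|^2}{(1+\|w\|^2)^2}\le\|\xi\|_\omega^2\le\frac{e^3\|\xi\|^2}{1+\|w\|^2},
\qquad |\alpha(\xi)|^2\le e^3\Lambda\|\xi\|_\omega^2 .
\end{equation}

Let $\sigma_1\ge\dots\ge\sigma_D$ be the singular values of $\partial V(z)$, from the Euclidean norm to the norm $\|\cdot\|_\omega$ at $V(z)$. Set $M_0=1$ and $M_l=\prod_{j\le l}(1+\sigma_j)$. At a given $z$, choose unitary coordinates on the source and a coframe $(e_j)$ at $V(z)$ such that
\[
\omega=i\sum_je_j\wedge\bar e_j,\qquad V^*e_j=\sigma_j\,dz_j+b_j,
\]
where the forms $b_j$ come from $\bar\partial V$. By \eqref{eq:metric} and the hypothesis, $\|b_j\|\le C$. A wedge product of $l$ distinct forms $V^*e_j$ thus has norm at most $CM_l$. It differs from the product of the corresponding forms $\sigma_jdz_j$ by at most $CM_{l-1}$.

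Let $\omega_0=i\sum_jdz_j\wedge d\bar z_j$. Expanding, we find for $1\le l\le D$
\[
V^*\omega^l\wedge\omega_0^{D-l}\ge\big(c(\sigma_1\cdots\sigma_l)^2-CM_lM_{l-1}\big)\,d\mathrm{vol}
\ge\big(cM_l^2-CM_lM_{l-1}\big)\,d\mathrm{vol},
\]
where we used $M_l\le\sigma_1\cdots\sigma_l+CM_{l-1}$. The form $\alpha\wedge\omega^{l-1}$ has type $(l-1,l)$, so \eqref{eq:metric} also gives
\[
\|V^*(\alpha\wedge\omega^{l-1})\|\le C\sqrt\Lambda\,M_lM_{l-1}.
\]
For a smooth $\chi\ge0$ with compact support in $B_{3/4}$, Stokes' theorem reads
\[
\int\chi^2\,V^*\omega^l\wedge\omega_0^{D-l}=-2\int\chi\,d\chi\wedge V^*(\alpha\wedge\omega^{l-1})\wedge\omega_0^{D-l}.
\]
The last three displays give $\int\chi^2M_l^2\le C\sqrt\Lambda\int\chi(\chi+\|d\chi\|)M_lM_{l-1}$. By the Cauchy-Schwarz inequality,
\[
\int\chi^2M_l^2\le C\Lambda\int(\chi+\|d\chi\|)^2M_{l-1}^2 .
\]
Apply this for $l=1,\dots,D$, with cutoffs on nested balls between $B_{3/4}$ and $B_{1/2}$. We obtain $\int_{B_{1/2}}M_D^2\le C\Lambda^D$. Where $\|V\|\le b$, the two norms in \eqref{eq:metric} are comparable, so the determinant in the statement is at most $CM_D^2$.
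\end{proof}

We now bound the number of members of an ordered family that can have a nearly singular zero.

\begin{proposition}\label{prop:sard}
Let $\eta\in(0,1/2]$, and let $u_1<\dots<u_n$ be real numbers with gaps $d_j=u_{j+1}-u_j\ge6\eta$. Let $G_1,\dots,G_n$ be holomorphic on $B_1$, with
\[
|G_j|\le3,\qquad|G_{j+1}-G_j-d_j|\le d_j/4 .
\]
Suppose that for each $j$ there is a point $z_j$ with $\|z_j\|\le1/4$, $|G_j(z_j)|\le\eta$ and $\|\nabla G_j(z_j)\|\le\eta$. Then $n\le C\ln^D(1/\eta)$, where $C$ depends only on $D$.
\end{proposition}

\begin{proof}
\emph{Step 1: one map for the whole family.} Take a smooth $\chi:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $0\le\chi'\le2$. For $u\in[u_j,u_{j+1}]$, set
\[
F(z,u)=G_j(z)+u-u_j+\chi\big((u-u_j)/d_j\big)\big(G_{j+1}(z)-G_j(z)-d_j\big).
\]
Extend $F$ by $G_1+u-u_1$ for $u<u_1$, and by $G_n+u-u_n$ for $u>u_n$. Then $F$ is smooth and holomorphic in $z$, with $F(\cdot,u_j)=G_j$ and $|\partial_uF-1|\le1/2$. By Cauchy's estimates, $\nabla_zF$, $\nabla_z\partial_uF$ and $\nabla_z^2\partial_uF$ are bounded by $C$ on $B_{3/4}\times\R$.

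Since $\partial_u\operatorname{Re}F\ge1/2$, the equation $\operatorname{Re}F(z,U(z))=0$ defines a smooth real function $U$. Set
\[
V(z)=\eta^{-1}(\nabla_zF)(z,U(z)).
\]
Implicit differentiation gives $\|dU\|\le2\eta\|V\|$. By the chain rule, on $B_{3/4}$,
\begin{equation}\label{eq:almost}
\|\bar\partial V\|+\big\|\partial V-\eta^{-1}(\nabla_z^2F)(z,U(z))\big\|\le C\|V\|,\qquad\|V\|\le C/\eta .
\end{equation}
Lemma~\ref{lem:area} therefore applies, with $\Lambda\le C\ln(1/\eta)$ and any large enough constant $b$.

\emph{Step 2: each $j$ contributes a fixed volume.} Define a holomorphic embedding and a subset of $B_{1/2}$ by
\[
\Gamma_j(z)=\big(z,\ G_j(z)/\eta,\ \nabla G_j(z)/\eta\big),\qquad
E_j=\{z:\|\Gamma_j(z)-\Gamma_j(z_j)\|<1/4\}.
\]
Lelong's inequality \cite[\S15]{chirka} states that a closed $D$-dimensional complex submanifold of a ball of radius $t$, passing through the center, has volume at least $\pi^Dt^{2D}/D!$. Applied to $\Gamma_j(E_j)$, it gives $\int_{E_j}\det((\Gamma_j')^*\Gamma_j')\ge c$.

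On $E_j$, both $|G_j|$ and $\|\nabla G_j\|$ are at most $5\eta/4$. Hence $|U-u_j|\le5\eta/2$ there, and the sets $E_j$ are disjoint. The bounds on the derivatives of $\partial_uF$, together with \eqref{eq:almost}, then give on $E_j$
\[
\|V\|\le C,\qquad\|\partial V-\eta^{-1}\nabla^2G_j\|\le C.
\]
It follows that $(\Gamma_j')^*\Gamma_j'\preceq C(I+(\partial V)^*\partial V)$ on $E_j$. Each $E_j$ thus contributes at least $c$ to the integral in Lemma~\ref{lem:area}, so that $cn\le C\Lambda^D$.
\end{proof}

\subsection{An objective-free bound}\label{sec:bound}

\subsubsection{Main result}

\begin{proposition}\label{prop:main}
Let $K\subset\Theta$ be compact and $a>0$. There is a constant $C$, depending only on the family, $\Theta$, $K$, $q$ and $a$, such that for every measurable $f$ and every $(K,a)$-admissible run,
\begin{align}
\#\{k\in\I:\Delta_k>\eps^2\}&\le C\eps^{-1}\ln^{2D-1}(1/\eps),&&0<\eps\le1/2,\label{eq:count}\\
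\sum_{k\in\I,\ k<n}\sqrt{\Delta_k}&\le C\ln^{2D}n,&&n\ge2.\label{eq:length}
\end{align}
For each $s>1/2$, the sum $\sum_{k\in\I}\Delta_k^s$ is bounded independently of $f$ and of the run.
\end{proposition}

\begin{proof}
Let $\I_\eps=\{k\in\I:\eps^2<\Delta_k\le4\eps^2\}$ and $L=\ln(1/\eps)$. We show that
\begin{equation}\label{eq:dyadic}
\#\I_\eps\le CL^{2D-1}/\eps
\end{equation}
for all $\eps$ below a constant $\eps_0$. Lemma~\ref{lem:order}~$(iii)$ bounds the number and the size of the decreases above $\eps_0^2$. All three claims then follow by summing over dyadic values of $\eps$. For \eqref{eq:length}, note that the terms with $\Delta_k\le n^{-2}$ contribute at most $1$.

\emph{Step 1: removing the constraints.} A closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map \cite[Theorem 0.1]{bierstone}. Hence there are finitely many analytic maps $\phi$, from a neighborhood of $\{z\in\R^D:\|z\|\le2\}$ into $\Theta$, such that the images of the closed unit ball cover $K$. When $\Theta=\Omega$, affine maps suffice. For $\|z\|\le1$ and $\theta=\phi(z)$, we have
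\begin{equation}\label{eq:chart}
\|\phi'(z)^\top g(\theta)\|^2\le C\,\Gap(\theta).
\end{equation}
Indeed, $g(\theta)$ and $v=\phi'(z)^\top g(\theta)$ are bounded. For a small constant $t>0$, the choice $\theta'=\phi(z+tv)$ gives $\Gap(\theta)\ge(t-Ct^2)\|v\|^2$.

\emph{Step 2: localization.} Take $\delta$ and $S$ from Assumption~\ref{ass}, for a compact set $K'$ containing the images of the ball of radius $2$. Let $\X_\eps=\{S\le3L/\delta\}$. The exponential moment of $S$ gives
\begin{equation}\label{eq:tail}
P_\theta\big((1+S)\mathbf 1_{\X\setminus\X_\eps}\big)\le C\eps^3,\qquad\theta\in K'.
\end{equation}
By \eqref{eq:ratio}, for $\bar\theta\in K'$ and complex $\theta$ with $\|\theta-\bar\theta\|\le c/L$,
\begin{equation}\label{eq:harnack}
|p_\theta/p_{\bar\theta}-1|\le1/4\quad\text{on }\X_\eps.
\end{equation}

Let $r=c_0/L$, with $c_0$ a small constant. Cover the real unit ball by $O(L^D)$ balls of radius $r/4$ centered in it. This divides $\I_\eps$ into $O(L^D)$ \emph{cells}. Each cell has a map $\phi$ and a center $\bar z$, and its indices satisfy
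\[
\theta_k=\phi(\bar z+r\zeta_k),\qquad\zeta_k\in\R^D,\quad\|\zeta_k\|\le1/4,\quad\|\bar z+r\zeta_k\|\le1.
\]
Fix a cell and put $\bar\theta=\phi(\bar z)$. For $c_0$ and $\eps_0$ small, $\zeta\mapsto\phi(\bar z+r\zeta)$ is holomorphic on $B_1$, and \eqref{eq:harnack} holds at all its values. It also holds at $\theta_{k+1}$ for $k$ in the cell, since $\|\theta_{k+1}-\theta_k\|\le C\eps$ by \eqref{eq:SD}.

\emph{Step 3: the levels are separated.} For every index $k$ of the run, set
\[
u_k=\int_{\X_\eps}W_k\,p_{\bar\theta}\,dm,\qquad
G_k(\zeta)=\int_{\X_\eps}W_k\,p_{\phi(\bar z+r\zeta)}\,dm-q .
\]
By Lemma~\ref{lem:order}~$(ii)$, the sequence $\{u_k\}$ is non-increasing. For $k$ in the cell, the same lemma, \eqref{eq:tail} and \eqref{eq:harnack} give
\[
q\eps^2\le P_{k+1}(W_k-W_{k+1})\le\tfrac54(u_k-u_{k+1})+C\eps^3 .
\]
The levels $u_k$ of distinct indices in the cell are therefore at least $q\eps^2/2$ apart.

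\emph{Step 4: the levels form few clusters.} The functions $G_k$ are holomorphic and bounded by $3$ on $B_1$. For $j<k$ we have $W_j-W_k\ge0$ almost everywhere, so \eqref{eq:harnack} gives
\[
|G_j-G_k-(u_j-u_k)|\le(u_j-u_k)/4.
\]
For $k$ in the cell, $P_k(W_k)=q$ and \eqref{eq:tail} give $|G_k(\zeta_k)|\le C\eps^3$. Moreover, by \eqref{eq:chart}, \eqref{eq:tail} and \eqref{eq:SD},
\[
\|\nabla G_k(\zeta_k)\|\le Cr\big(\sqrt{\Gap(\theta_k)}+\eps^3\big)\le Cr\eps.
\]
Proposition~\ref{prop:sard} thus applies, with $\eta=Cr\eps$, to any $6\eta$-separated set of levels of the cell. Taking a maximal such set, we cover all these levels by $CL^D$ intervals of length $12\eta$. By Step 3, the cell has at most $CL^D(1+\eta/\eps^2)\le CL^{D-1}/\eps$ elements. Summing over the cells proves \eqref{eq:dyadic}.
\end{proof}

\subsubsection{Discussion}

By \eqref{eq:SD} and \eqref{eq:count}, an admissible run that stays in $K$ is $\eps$-stationary at \emph{all but} $O(\eps^{-1}\ln^{2D-1}(1/\eps))$ of its iterations. By \eqref{eq:length}, its first $n$ steps have total length $O(\ln^{2D}n)$. Lemma~\ref{lem:order} alone gives $O(\eps^{-2})$ and $O(\sqrt n)$. Plateaus and discontinuities of $f$ are allowed, and $\X$ may be discrete.

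If $S$ can be taken bounded, as for Student proposals, the radius $r$ can be taken constant. The exponents $2D-1$ and $2D$ then become $D$ and $D+1$.

The restriction to a compact set is necessary. For the Gaussian CE method on $f(x)=\|x\|^2$, started at $\mathcal N(0,I)$, the covariance shrinks geometrically and $\Delta_k$ is a positive constant. Proposition~\ref{prop:main} shows that a run can sustain such decreases only if its parameters degenerate or escape to infinity.

\subsection{The critical exponent}\label{sec:sharp}

At $s=1/2$, each individual sum is still finite. This follows from the {\L}ojasiewicz inequality, as in \cite{absil,yamasaki}, once it is applied to the limit of the preferences.

\begin{proposition}\label{prop:endpoint}
Every $(K,a)$-admissible run satisfies $\sum_{k\in\I}\sqrt{\Delta_k}<\infty$. If the run is infinite and eventually stays in $K$, it converges to a stationary point.
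\end{proposition}

\begin{proof}
In this proof, constants may depend on $f$ and on the run. We may assume that $\I$ is infinite. Let $W_\infty=\inf_kW_k$ and
\[
y_k=q-P_k(W_\infty)=P_k(W_k-W_\infty).
\]
Dominated convergence gives $y_k\to0$ along $\I$. For each map $\phi$ of the previous proof, $\Phi(z)=q-P_{\phi(z)}(W_\infty)$ is analytic. By the {\L}ojasiewicz inequality \cite{loj} and compactness, there is $\beta\in(1/2,1)$ such that $|\Phi|^\beta\le C\|\nabla\Phi\|$ at all points of the closed unit ball where $|\Phi|$ is small enough.

Choose $\beta'\in(\beta,1)$ and write $W_\infty=W_k-(W_k-W_\infty)$. From \eqref{eq:chart}, \eqref{eq:SD} and \eqref{eq:holder}, for large $k\in\I$,
\[
y_k^\beta\le C\sqrt{\Delta_k}+Cy_k^{\beta'}.
\]
The last term can be absorbed. For small $\eps$, the set $\I_\eps$ contains only large indices, so $y_k\le C\eps^{1/\beta}$ on $\I_\eps$. Within a cell, \eqref{eq:harnack} gives $0\le u_k-\lim_ju_j\le4y_k/3$. Step 3 above then yields $\#\I_\eps\le CL^D\eps^{1/\beta-2}$. Since $1/\beta>1$, the numbers $\eps\,\#\I_\eps$ are summable over dyadic $\eps$, which proves the first claim.

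If the run eventually stays in $K$, it has finite length by \eqref{eq:SD}, and hence a limit $\theta_*$. By Lemma~\ref{lem:order}~$(i)$, $P_k(|W_k-W_{\theta_*}|)=|q-P_k(W_{\theta_*})|\to0$. Thus $g(\theta_k)\to g(\theta_*)$ by \eqref{eq:holder}, and $\Gap(\theta_*)\le\liminf_k\Gap(\theta_k)=0$.
\end{proof}

We now show that \eqref{eq:length} needs a power of the logarithm that is linear in the dimension, and that the exponent $1/2$ cannot be lowered. We use (E) with $\kappa=0$ and $p_\theta=\mathcal N(\theta,I)$, $\theta\in\R^d$, so that $D=d$. In this case
\[
\theta_{k+1}=\theta_k+g(\theta_k),\qquad\Delta_k=\Gap(\theta_k)=\tfrac12\|\theta_{k+1}-\theta_k\|^2,
\]
and every run is admissible with $a=1/3$. The Chebyshev valley below is a known way to force long ascent paths \cite{dacunto,jarre}. Our task is to realize it by a black-box objective without slowing the run too much.

\begin{proposition}\label{prop:lower}
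Consider this algorithm, with $d\ge2$ and $K=[-2,2]^d$.

$(i)$ For every large $n$, there are $f$ and $\theta_0$ with $\sum_{k\in\I,\,k<n}\sqrt{\Delta_k}\ge c(\ln n/\ln\ln n)^{d-1}$.

$(ii)$ For every $s\in(0,1/2)$, there are $f$ and a run in $K$ with $\sum_k\Delta_k^s=\infty$.
\end{proposition}

\begin{proof}
Let $f=1-\mathbf 1_{\mathcal A}$ and $G(\theta)=P_\theta(\mathbf 1_{\mathcal A})$. Where $G>q$, the target is $p_\theta$ conditioned on $\mathcal A$, so $g=\nabla G/G$. Set $b=(1+q)/2$.

$(i)$ Let $\mathsf T_l$ be the Chebyshev polynomial of a large degree $l$, and set
\[
R(x)=x_1-e^{C_0l}\sum_{j<d}\big(x_{j+1}-\mathsf T_l(x_j)\big)^2,\qquad
\mathcal V=\{x:R(x)\ge-1,\ x_1\le1\}.
\]
On $\mathcal V$, we have $|x_1|\le1$, and each square in the sum is at most $2e^{-C_0l}$. Recall that $\mathsf T_l\circ\mathsf T_{l'}=\mathsf T_{ll'}$, and that $|\mathsf T_l'|\le e^{Cl}$ on $[-2,2]$. For $C_0$ large, induction on $j$ gives
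\begin{equation}\label{eq:valley}
|x_j-\mathsf T_{l^{j-1}}(x_1)|\le1/4,\qquad x\in\mathcal V,\quad1\le j\le d.
\end{equation}
The vector defined by $v_1=1$ and $v_{j+1}=\mathsf T_l'(x_j)v_j$ satisfies $\langle\nabla R(x),v\rangle=1$. Hence $\|\nabla R\|\ge e^{-Cl}$ on $K$. Also, $R$ and its first two derivatives are bounded by $e^{Cl}$ on $K$.

Let $Z\sim\mathcal N(0,I)$. The real polynomial $\widetilde R(x)=\E[R(x+iZ)]$ satisfies $P_\theta(\widetilde R)=R(\theta)$ and $|\widetilde R(x)|\le e^{Cl}(\sqrt l+\|x\|)^{2l}$. Its truncation $h=\widetilde R\,\mathbf 1_{\|x\|\le l}$ is bounded by $e^{Cl\ln l}$. Gaussian tail bounds show that $\theta\mapsto P_\theta(h)$ is within $e^{-l^2/4}$ of $R$ in $\mathcal C^1(K)$.

Take $\eta=e^{-C_1l\ln l}$, with $C_1$ large enough that $0\le b+\eta h\le1$. Indicators are weak-$*$ dense among $[0,1]$-valued functions. The Gaussian densities and their first derivatives, for $\theta\in K$, form a compact subset of $L^1(\R^d)$. We can therefore choose $\mathcal A$ with
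\[
\|G-b-\eta R\|_{\mathcal C^1(K)}\le2\eta e^{-l^2/4}.
\]
In particular, $q<G\le1$ on $K$.

Start at the point of $\mathcal V$ whose first coordinate is $-1$. While $\theta_k\in\mathcal V$, the step is
\[
\frac{\eta}{G(\theta_k)}\big(\nabla R(\theta_k)+O(e^{-l^2/4})\big).
\]
It has length at most $\eta e^{Cl}$, so $k\in\I$ by \eqref{eq:valley}. By Taylor's formula, it increases $R$ by at least $\eta\|\nabla R(\theta_k)\|^2/2\ge\eta e^{-Cl}$. Since $R\le1$ on $\mathcal V$, the run leaves $\mathcal V$ within $e^{Cl\ln l}$ steps. It can only do so by crossing $x_1=1$.

On $[-1,1]$, the polynomial $\mathsf T_{l^{d-1}}$ is $l^{2d-2}$-Lipschitz and alternates $l^{d-1}$ times between $-1$ and $1$. The steps are much shorter than $l^{2-2d}$. By \eqref{eq:valley}, the last coordinate of the run alternates $l^{d-1}$ times between values below $-1/2$ and values above $1/2$. Thus $\sum\sqrt{2\Delta_k}\ge l^{d-1}$ over these steps. Choosing $l=\lfloor c\ln n/\ln\ln n\rfloor$ proves $(i)$.

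$(ii)$ Let $\mathcal A$ depend only on $x_1$, so that the problem is one-dimensional. Then $G^{(j)}(0)=P_0(\mathbf 1_{\mathcal A}\mathrm{He}_j)$, where $\mathrm{He}_j$ are the Hermite polynomials. Fix $l\ge2$. By linear independence, there is a bounded $h$ with $P_0(h\,\mathrm{He}_j)=-\mathbf 1_{j=2l}$ for $0\le j\le2l$. For small $\eta>0$, Lyapunov's convexity theorem gives a set $\mathcal A$ such that $\mathbf 1_{\mathcal A}$ and $b+\eta h$ have the same $p_0$-integrals against these polynomials.

Near $0$, the iteration is then $\theta_{k+1}=\theta_k-c\theta_k^{2l-1}+O(\theta_k^{2l})$. For small $\theta_0>0$, this gives $\theta_k\asymp k^{-1/(2l-2)}$ and $\Delta_k\asymp k^{-2-1/(l-1)}$. It remains to take $l$ large.
\end{proof}

\subsection{Application to IGO, mixture and heavy-tailed algorithms}\label{sec:algos}

\subsubsection{Main result}

The inequality $\Delta_k\ge0$ for these algorithms is the subject of \cite{gce}. For (S), which divides the scale update by the total weight, the underlying likelihood iteration goes back to Kent, Tyler and Vardi \cite{kent}. We need a quantitative version.

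\begin{proposition}\label{prop:algos}
For each of (E), (M), (S) and each compact $K\subset\Theta$, there is $a>0$ such that every run, on every measurable $f$, is $(K,a)$-admissible.
\end{proposition}

\begin{proof}
\emph{Algorithms (E) and (M).} We have $H_k(\theta)\le\E_{\pi_k}[\ln(p_\theta/p_k)]$, by Jensen's inequality in the case (M). Both sides vanish at $\theta_k$. Hence $\nabla H_k(\theta_k)=g(\theta_k)$ and $\Delta_k\ge H_k(\theta_{k+1})\ge0$.

Let $K'$ be a compact convex neighborhood of $K$ relative to $\Theta$, and let $k\in\I$. On $K'$,
\[
-c^{-1}I\preceq\nabla^2H_k\preceq-cI.
\]
For (E), this holds because the Hessian is $-(1+\kappa)\nabla^2A$. For (M), its blocks are $-\bar\rho_j/(\lambda^{(j)})^2$ and $-\bar\rho_j\nabla^2A(\vartheta^{(j)})$, where $\bar\rho_j=\E_{\pi_k}[\rho_k^{(j)}]$. We have $\bar\rho_j\ge c$ by Jensen's inequality, since $\rho_k^{(j)}\ge ce^{-C\|T\|}$ and $\E_{\pi_k}\|T\|\le P_k(\|T\|)/q\le C$.

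For later use, we allow an error $\xi$ in the optimality condition:
\[
\langle\nabla H_k(\theta_{k+1})+\xi,\theta-\theta_{k+1}\rangle\le0,\qquad\theta\in\Theta.
\]
Strong concavity and Young's inequality give, for $\theta\in K'$,
\[
H_k(\theta)+\tfrac c4\|\theta-\theta_{k+1}\|^2\le\Delta_k+\|\xi\|^2/c.
\]
The choice $\theta=\theta_k$ controls the step. In the supremum defining $\Gap(\theta_k)$, only increments $v$ with $\|v\|\le2\|g(\theta_k)\|\le C$ matter. For these, and for a small constant $t>0$, we have $\theta_k+tv\in K'$ and $H_k(\theta_k+tv)\ge t(\langle g(\theta_k),v\rangle-\|v\|^2/2)$. Therefore
\begin{equation}\label{eq:inexact}
\Delta_k+C\|\xi\|^2\ge a\big(\|\theta_{k+1}-\theta_k\|^2+\Gap(\theta_k)\big).
\end{equation}
The exact update has $\xi=0$.

\emph{Algorithm (S).} Make an affine change of variables so that $\theta_k=(0,I)$. For $k\in\I$, this changes parameter norms by bounded factors. Write $\theta_{k+1}=(v,\Xi)$ and $\bar\gamma=\E_{\pi_k}[\gamma_k]$. The identity $\gamma_k(x)(\nu+\|x\|^2)=\nu+d$ gives
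\begin{equation}\label{eq:gamma}
\bar\gamma\,(\nu+\operatorname{tr}\Xi+\|v\|^2)=\nu+d,\qquad
\E_{\pi_k}\left[\frac{\nu+(X-v)^\top\Xi^{-1}(X-v)}{\nu+\|X\|^2}\right]=\bar\gamma .
\end{equation}
Let $Y$ equal $1$ with probability $\nu/(\nu+d)$, and each eigenvalue of $\Xi$ with probability $1/(\nu+d)$. By Jensen's inequality and \eqref{eq:gamma},
\[
\Delta_k\ge-\frac12\ln\det\Xi-\frac{\nu+d}2\ln\bar\gamma
=\frac{\nu+d}2\left(\ln\Big(\E Y+\frac{\|v\|^2}{\nu+d}\Big)-\E\ln Y\right)\ge0.
\]
For $k\in\I$, both $Y$ and $v$ are bounded. Strong concavity of the logarithm then gives
\[
\Delta_k\ge c(\|v\|^2+\operatorname{Var}Y)\ge c(\|v\|^2+\|\Xi-I\|^2).
\]
Finally, $g(\theta_k)=\big(\bar\gamma v,\ \tfrac12(\bar\gamma(\Xi+vv^\top)-I)\big)$. By \eqref{eq:gamma}, its norm is at most $C(\|v\|+\|\Xi-I\|)$. Since $\Gap\le\|g\|^2/2$, this proves \eqref{eq:SD}.
\end{proof}

For location-scale proposals, we obtain a statement with no assumption on the run.

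\begin{corollary}
Let $f:\R^d\to\R$ be measurable, with bounded sublevel sets. Run (S), or the unconstrained Gaussian CE method with mean and covariance adaptation. Then either $(\mu_k,\Sigma_k)$ converges to a stationary point with positive definite scale matrix, or $\det\Sigma_k\to0$.
\end{corollary}

\begin{proof}
Since $W_k\le W_0$, all targets are supported in one bounded set. Hence $\mu_k$ and $\Sigma_k$ are bounded. In coordinates where $(\mu_k,\Sigma_k)=(0,I)$, the next scale matrix is the covariance of $\pi_k$ or of $\gamma_k\pi_k/\bar\gamma$. Both densities are bounded by a constant. For the second, note that $\pi_k\le p_k/q$ puts mass at least $1/2$ on a fixed ball, so $\bar\gamma\ge c$. As Gaussians maximize entropy for a given covariance, we get $\det\Sigma_{k+1}\ge c_1\det\Sigma_k$ for some $c_1\in(0,1)$.

Suppose that $\limsup_k\det\Sigma_k>2b>0$. Let $K$ be the compact set defined by the above bounds on $\mu,\Sigma$ and by $\det\Sigma\ge c_1b$. Every $k$ with $\det\Sigma_k\ge b$ belongs to $\I$. These steps have finite total length by Propositions~\ref{prop:endpoint} and~\ref{prop:algos}. The determinant can thus pass from above $2b$ to below $b$ only finitely often. The run eventually stays in $K$, and Proposition~\ref{prop:endpoint} applies.
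\end{proof}

\subsubsection{Finite sample regime}

In practice, one draws $N$ independent points from $p_k$ and keeps the best $\lceil qN\rceil$, breaking ties at random. Their empirical distribution replaces $\pi_k$ in $H_k$. We still define $\Delta_k$ and $\Gap$ with the exact target. Because Proposition~\ref{prop:main} holds for all admissible runs, it carries over to this setting.

\begin{corollary}
Let $\Theta$ be compact, and run (E) or (M) with $N=\lceil\eps^{-2}\ln^4(1/\eps)\rceil$ samples per iteration. There are $\eps_0$ and $C$, independent of $f$ and $\theta_0$, such that the following holds for $\eps\le\eps_0$. With probability at least $1-\eps$, the run visits an $\eps$-stationary point within $C\eps^{-1}\ln^{2D-1}(1/\eps)$ iterations. This takes $O(\eps^{-3}\ln^{2D+3}(1/\eps))$ evaluations of $f$.
\end{corollary}

\begin{proof}
The gradient of $H_k$ depends on the target only through $\E_{\pi_k}[\tau]$, where $\tau=T$ for (E) and $\tau=(\rho_k^{(j)},\rho_k^{(j)}T)_j$ for (M). This dependence is affine, with bounded coefficients on $\Theta$. Moreover, $\|\tau\|\le1+\|T\|$ is sub-exponential under $p_k$, uniformly in $\theta_k$.

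Condition on $\theta_k$. To each sample $X_i$, attach a rank $R_i$ drawn uniformly from $[q_{\theta_k}^<(X_i),q_{\theta_k}^\le(X_i)]$. The $R_i$ are independent and uniform on $[0,1]$, and $\mathbb P[R_i\le q\mid X_i]=W_k(X_i)$. The selected points can be taken to be those with the smallest ranks. Let $N'=\#\{i:R_i\le q\}$ and $L=\ln(1/\eps)$. By Bernstein's inequality and a union bound, with probability at least $1-\eps^3$,
\[
|N'-qN|+\Big\|\sum_{i:\,R_i\le q}\tau(X_i)-qN\,\E_{\pi_k}[\tau]\Big\|\le C\sqrt{NL},
\qquad\max_i\|\tau(X_i)\|\le CL.
\]
The selected set differs from $\{i:R_i\le q\}$ in at most $|N'-qN|+1$ indices. Hence \eqref{eq:inexact} holds with $\|\xi\|\le CL^{3/2}N^{-1/2}\le C\eps L^{-1/2}$.

With probability at least $1-\eps$, this is true during the first $\lfloor\eps^{-2}\rfloor$ iterations. As long as $\Gap(\theta_k)>\eps^2$, the error in \eqref{eq:inexact} can be absorbed. This initial part of the run is then $(\Theta,a/2)$-admissible, with $\Delta_k>a\eps^2/2$. By \eqref{eq:count}, its length is at most $C\eps^{-1}L^{2D-1}$, which is less than $\lfloor\eps^{-2}\rfloor$ for small $\eps$.
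\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

On compact parameter sets, the divergence decreases of \cite{gce} obey a budget that depends on the proposals and not on the objective. Their critical summability exponent is $1/2$, and the worst-case growth at that exponent is polylogarithmic. The proof uses two facts: the targets are built from nested sublevel sets, and the proposals depend analytically on their parameters.

Our guarantees concern stationarity, not global optimality, and we have not tracked how the constants depend on $D$ and $K$. The exact power of the logarithm is open: for Gaussian location families, it lies between $d-1$ and $2d$. It would also be useful to allow mixture weights to vanish. Finally, Proposition~\ref{prop:sard} does not refer to any algorithm, and it may apply to other methods that optimize a quantile over an analytic family of distributions.

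\begin{thebibliography}{99}\small

\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.

\bibitem{akimoto12} Y. Akimoto, A. Auger, and N. Hansen. Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $\mathcal C^2$-composite functions. In \emph{PPSN XII}, 2012.

\bibitem{akimoto13} Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. In \emph{FOGA XII}, 2013.

\bibitem{attouch} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137, 2013.

\bibitem{bierstone} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67, 1988.

\bibitem{buhovsky} L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljevi\'c. Persistent transcendental B\'ezout theorems. \emph{Forum Math. Sigma}, 12, 2024.

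\bibitem{cartis} C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20, 2010.

\bibitem{cln} S. S. Chern, H. I. Levine, and L. Nirenberg. Intrinsic norms on a complex manifold. In \emph{Global Analysis (Papers in Honor of K. Kodaira)}, 1969.

\bibitem{chirka} E. M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{costa} A. Costa, O. D. Jones, and D. Kroese. Convergence properties of the cross-entropy method for discrete optimization. \emph{Oper. Res. Lett.}, 35, 2007.

\bibitem{dacunto} D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.}, 38, 2006.

\bibitem{donnelly} H. Donnelly and C. Fefferman. $L^2$-cohomology and index theorem for the Bergman metric. \emph{Ann. of Math.}, 118, 1983.

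\bibitem{gce} T. Guilmeau, E. Chouzenoux, and V. Elvira. A divergence-based condition to ensure quantile improvement in black-box global optimization. \emph{IEEE Trans. Evol. Comput.}, 29, 2025. Numbering follows arXiv:2402.01277.

\bibitem{hu} J. Hu, P. Hu, and H. S. Chang. A stochastic approximation framework for a class of randomized optimization algorithms. \emph{IEEE Trans. Automat. Control}, 57, 2012.

\bibitem{jarre} F. Jarre. On Nesterov's smooth Chebyshev-Rosenbrock function. \emph{Optim. Methods Softw.}, 28, 2013.

\bibitem{karimi} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem{kent} J. T. Kent, D. E. Tyler, and Y. Vardi. A curious likelihood identity for the multivariate $t$-distribution. \emph{Comm. Statist. Simulation Comput.}, 23, 1994.

\bibitem{kimura} R. Kimura and Y. Akimoto. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.

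\bibitem{kroese} D. P. Kroese, S. Porotsky, and R. Y. Rubinstein. The cross-entropy method for continuous multi-extremal optimization. \emph{Methodol. Comput. Appl. Probab.}, 8, 2006.

\bibitem{loj} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES notes, 1965.

\bibitem{ollivier} Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem{yamasaki} R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.

\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.

\end{thebibliography}
\end{document}
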